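# A Nearly Optimal Regret Gap for High Dimensional Bayesian Optimization Using Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout methods for Bayesian optimization search over $d$ of the $D$ variables and fill in the others. Their regret bound has a gap of $2L(D-d)$ per iteration, where $L$ bounds the partial derivatives. We show that for every stationary kernel, a suitable initial design and fill-in reduce the gap to $O(LD\log\log T/\log T)$. The constant is absolute, and the horizon $T$ need only be polynomial in $D$. No sparsity, additivity or higher smoothness is assumed. We also prove that, for horizons up to exponential in $D$, no algorithm can guarantee a gap of smaller order than $LD/(\log T\log\log T)$. Without stationarity, a gap of order $LD$ is unavoidable for exponentially many iterations. The results concern the number of evaluations: the initialization maximizes surrogate functions in all $D$ dimensions.

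## 1 Introduction

An engineer who tunes a material or a controller may have dozens of settings to choose, and each trial may take days. Even trying both extremes of every setting needs $2^D$ trials for $D$ settings. A guarantee for such a problem should therefore say something when the number $T$ of trials is far below $2^D$.

Bayesian optimization (BO) places a Gaussian process (GP) prior on the objective and chooses each trial by maximizing an acquisition function. Dimension affects both the cost of this maximization and the number of trials required. This paper is about the number of trials.

Li *et al.* [2017] proposed to optimize $d$ random variables and to fill in the rest. For GP objectives with partial derivatives bounded by $L$, they stated the cumulative regret bound

$$R_T\le\sqrt{C_1\beta_T^d\gamma_TT}+2TL(D-d)+2, \tag{1}$$

where $\gamma_T$ is a $d$-dimensional information gain. When $d\le D/2$, the "regret gap" $2L(D-d)$ is at least $LD$, which bounds the whole range of the objective. Song *et al.* [2022] refined the gap by giving each variable its own constant. Kirschner *et al.* [2019] obtained convergence by searching along random lines, at a cost exponential in the effective dimension. The closest result to ours is that of Tran-The *et al.* [2020], who assume, as we do, a stationary kernel and bounded partial derivatives. They search $K$ random subspaces and obtain a gap of order $L(D-d)K^{-1/(D-d)}$, together with a term involving the $D$-dimensional information gain. Reducing this gap by a constant factor takes exponentially many subspaces, and the information gain can stay linear in $T$ for exponentially long. For fixed $D$ and particular smooth kernels, the regret is known to be close to $\sqrt T$ [Scarlett, 2018; Iwazaki, 2025]. Zheng [2026] reaches $O(\sqrt T\log\log T)$ for the squared exponential (SE) kernel. The constants in those results depend on $D$ and on the kernel. Uniform approximation in high dimension has been studied through Gaussian fields for particular Hilbert spaces [Kunsch, 2017] and on the sphere [Dong and Ma, 2023]. We know of no earlier bound that gives average regret $o(LD)$ for all stationary priors at a horizon subexponential in $D$.

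This paper gives such a bound and shows that it is nearly optimal. The reason behind it is that every stationary GP with bounded partial derivatives is uniformly close to a process whose rank is polynomial in $D$. The contributions are:

- A dropout algorithm that keeps the $d$-dimensional first term of Eq. (1) and reduces the gap to $O(LD\log\log T/\log T)$ for $T\ge\mathrm{poly}(D)$ (Theorem 6 and Corollary 7). Thompson sampling achieves the same average regret.
- An approximation result: rank $D^3r^{O(r)}$ suffices for expected uniform error $O(LD/r)$ (Lemma 4).
- Lower bounds for all algorithms, showing that the new gap is optimal up to a factor $O((\log\log T)^2)$ for $\mathrm{poly}(D)\le T\le e^{48D}$, and that stationarity cannot be dropped (Theorems 8 and 9).

## 2 Formulation

**Preliminaries** We center the unit cube and write $\mathcal X=[-\frac12,\frac12]^D$. The objective $f$ is a centered GP with a known kernel $k$ satisfying $k(x,x)\le v^2$. A query $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. After $t$ queries, the posterior has mean $\mu_t$, covariance $k_t$ and variance $\sigma_t^2$. The cumulative regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$, where $x^*$ maximizes $f$. Ties are broken by a fixed measurable rule. We write

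$$\bar\sigma^2=\sigma^2+v^2,\qquad \ell_t=\log(1+tv^2/\sigma^2).$$

The kernel is *stationary* if $k(x,x')=\int\cos(\omega\cdot(x-x'))\,\rho(d\omega)$ for a finite measure $\rho$ on $\mathbb R^D$. This includes SE and Matérn kernels with arbitrary lengthscales, and sums and products of such kernels on arbitrary groups of variables.

A *slice* is a subset of $\mathcal X$ obtained by fixing $D-d$ coordinates, where $1\le d<D$. Let $\gamma_T$ be the largest mutual information between $f$ and $T$ noisy observations at fixed points of a single slice. This is a $d$-dimensional quantity. For the SE kernel it is $O((\log T)^{d+1})$ [Srinivas *et al.*, 2010].

**Dropout Algorithm** We make three changes to the method of Li *et al.* [2017].

- **Initial design:** each of the first $n$ points maximizes the absolute value of a sampled posterior error. These points do not depend on the observed values, so they can be computed in advance.
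- **Fill-in:** the dropped variables are copied from a maximizer of $\mu_n$.
- **Dimensions:** the $d$ dimensions are drawn once, so all later queries lie in one slice.

For a confidence level $\delta\in(0,1)$, set $\beta_t^d=2\log(20t^2/\delta)+2d\log(dt^2)$.

---

**Algorithm 1** Dropout with posterior fill-in

**Input:** $d$, $n\ge1$, $\delta$

1. For $t=1,\dots,n$, draw a fresh path $Z\sim\mathcal{GP}(0,k_{t-1})$ and query $x_t\in\arg\max_{\mathcal X}|Z|$.
2. Compute $\hat x\in\arg\max_{\mathcal X}\mu_n$.
3. Draw a random set $I$ of $d$ dimensions. Let $S$ be the slice of points that agree with $\hat x$ outside $I$.
4. For $t>n$, query $x_t\in\arg\max_{S}\big(\mu_{t-1}+\sqrt{\beta_t^d}\,\sigma_{t-1}\big)$.

---

Lines 1 and 2 use $n+1$ maximizations in dimension $D$. All later maximizations are in dimension $d$. We also consider *Thompson sampling*, which queries a maximizer over $\mathcal X$ of a fresh posterior sample at every iteration.

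## 3 Theoretical Analysis

We first approximate $f$ by a process of low rank, then show that the initial design learns $f$ to this accuracy, and finally bound the regret. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences. The following assumption holds throughout this section.

**Assumption 1.** *The paths of $f$ are continuously differentiable, and $\mathbb E\|\partial_jf\|_\infty\le L$ for every $j$.*

The usual tail condition $\mathbb P(\|\partial_jf\|_\infty>u)\le a_0e^{-(u/b_0)^2}$ with $a_0\ge1$, which underlies Eq. (1), implies this bound with $L=b_0\sqrt{1+\log a_0}$.

Let $W$ be the isonormal process on a real Hilbert space, that is, the centered Gaussian process whose covariance is the inner product. For a set $A$, let $w(A)$ be the supremum of $\mathbb E\max_{\phi\in A'}|W(\phi)|$ over finite $A'\subset A$. We call it the *width* of $A$. It is subadditive under sums of sets. Complex $L^2$ spaces are treated as real spaces by taking the real part of the inner product. We write $\Pi_V^\perp$ for the projection onto the orthogonal complement of $V$, and

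$$e_x(\omega)=e^{\mathrm i\omega\cdot x},\qquad \mathcal F=\{e_x:x\in\mathcal X\}.$$

We use four standard facts [Ledoux and Talagrand, 1991; Adler and Taylor, 2007].

**(G1) Sudakov–Fernique.** If $\|\phi_x-\phi_{x'}\|\le\|\psi_x-\psi_{x'}\|$ for all indices, then $\mathbb E\sup W(\phi_x)\le\mathbb E\sup W(\psi_x)$. Hence $w(\Phi A)\le\|\Phi\|w(A)$ for every bounded linear map $\Phi$. Also, $w(A)\le2\mathbb E\sup_AW$ when $0\in A$. So if $\phi_0=0$ and $\|\phi_x-\phi_{x'}\|\le\|\sum_j(x_j-x_j')h_j\|$ on $\mathcal X$, then

$$w(\{\phi_x:x\in\mathcal X\})\le\sqrt{2/\pi}\,\sum_j\|h_j\|. \tag{2}$$

**(G2) Entropy bounds.** For finite $A$, $w(A)\le\sqrt{2\log(2|A|)}\max_A\|\phi\|$. If $0\in A$ and $A$ has covering numbers $N(u)$, then $w(A)\le C\int_0^\infty\sqrt{\log N(u)}\,du$.

**(G3) Dual Sudakov.** For any seminorm $|\cdot|$ on $\mathbb R^m$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E|g|/u)^2)$ balls of $|\cdot|$-radius $u$, where $g$ is standard Gaussian.

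**(G4) Concentration.** The supremum of a bounded centered GP with variances at most $s^2$ exceeds its mean by more than $su$ with probability at most $e^{-u^2/2}$. For a supremum of absolute values, we may take $s$ to be $\sqrt{\pi/2}$ times its mean. With probability at least $1-\delta/5$, such a supremum is therefore at most $\lambda$ times its mean, where

$$\lambda=1+\sqrt{\pi\log(5/\delta)}.$$

Thus $\lambda L$ plays the role of the high-probability constant $L$ in Eq. (1).

Fix an integer $r\ge2$. For a probability vector $p\in\mathbb R^D$, define

$$\Xi(p)=\Big\{\xi\in\mathbb R^D:\ \|\xi\|_1\le r,\ \ \sum_l\xi_l^2/p_l\le r^4\Big\}.$$

Here $\xi_l$ must vanish when $p_l=0$, and such coordinates are omitted from the sum. For frequencies in $\Xi(p)$, a few sampled coordinates suffice to estimate $\xi\cdot x$. The sampling idea is Maurey's [Pisier, 1981].

**Lemma 2.** *For every probability measure $\nu$ on $\Xi(p)$, there is a complex subspace $U\subset L^2(\nu)$ of dimension at most $r^{Cr}$ such that $\mathrm{dist}(e_x,U)\le3r^{-10}$ for all $x\in\mathcal X$.*

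Proof. Draw $q=r^{24}$ independent indices $l_1,\dots,l_q$ from $p$, and set

$$\hat\theta=\frac1q\sum_{s=1}^q\frac{\xi_{l_s}x_{l_s}}{p_{l_s}},\qquad \hat N=\frac1q\sum_{s=1}^q\frac{|\xi_{l_s}|}{p_{l_s}}.$$

For fixed $\xi$ and $x$, their means are $\xi\cdot x$ and $\|\xi\|_1$. Their variances are at most $r^{-20}/4$ and $r^{-20}$. In particular, $\mathbb P(\hat N>2r)\le r^{-22}$. Define

$$\phi_x(\xi)=\mathbf 1\{\hat N\le2r\}\sum_{m<10r}\frac{(\mathrm i\hat\theta)^m}{m!}.$$

Since $|\hat\theta|\le\hat N/2$ and $r^{10r}/(10r)!\le(e/10)^{10r}\le r^{-10}$,

$$|e_x-\phi_x|\le\mathbf 1\{\hat N>2r\}+|\hat\theta-\xi\cdot x|+r^{-10}.$$

It follows that $\mathbb E\|e_x-\phi_x\|^2\le4r^{-20}$.

Let $U'$ be the space of complex polynomials of degree below $10r$ in the sampled coordinates of $\xi$, multiplied by $\mathbf 1\{\hat N\le2r\}$. It contains every $\phi_x$ and has complex dimension at most $(q+1)^{10r}$. Let $P$ be the expectation of the orthogonal projection onto $U'$. Then

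$$0\preceq P\preceq\mathrm{Id},\qquad \mathrm{tr}\,P\le(q+1)^{10r},\qquad \langle e_x,(\mathrm{Id}-P)e_x\rangle\le4r^{-20}.$$

Let $U$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Its complex dimension is at most $2\,\mathrm{tr}\,P$, and $\Pi_U^\perp\preceq2(\mathrm{Id}-P)$. Hence $\mathrm{dist}(e_x,U)^2\le8r^{-20}$. ∎

Converting this pointwise bound to a uniform one by a grid on $\mathcal X$ would lose a factor $\sqrt D$. We avoid the loss by also approximating first derivatives.

**Lemma 3.** *Suppose that $\log D\le r^2$. For every probability measure $\nu$ on $\Xi(p)$, there is a subspace $V\subset L^2(\nu)$ of dimension at most $(D+1)r^{Cr}$ with $w(\Pi_V^\perp\mathcal F)\le C/r$.*

Proof. Let $|x|_4=\|\xi\cdot x\|_{L^4(\nu)}$. Let $N(u)$ be the covering number of $\mathcal X$ in this seminorm, with centers in $\mathcal X$. Coordinates with $p_l=0$ play no role.

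The cube lies in the ellipsoid $\sum_lp_lx_l^2\le1$. For independent $g_l\sim\mathcal N(0,1/p_l)$ we have $\mathbb E|g|_4^4\le3r^8$. So (G3) gives $\log N(u)\le Cr^4/u^2$. Since $|x|_4\le r\|x\|_\infty$, we also have $\log N(u)\le Dr/u$, and $N(u)=1$ for $u\ge r$. Splitting the integral at $r/D$ gives

$$\int_0^\infty\sqrt{\log N(u)}\,du\le2r+Cr^2\log D\le Cr^4. \tag{3}$$

Let $\eta=r^{-5}$, and take an $\eta$-net $\mathcal Z\subset\mathcal X$ with $\log|\mathcal Z|\le Cr^{14}$. For $z\in\mathcal Z$ and $x\in\mathcal X$ with $|x-z|_4\le\eta$, write

$$e_x=e_z+\sum_l(x_l-z_l)\,\mathrm i\xi_le_z+e_z\psi(\xi\cdot(x-z)),\qquad \psi(s)=e^{\mathrm is}-1-\mathrm is. \tag{4}$$

We have $|\psi(s)|\le2|s|$ and $|\psi(s)-\psi(s')|\le(|s|+|s'|)|s-s'|$. By Hölder's inequality, the last terms of Eq. (4) for two such pairs $(x,z)$ and $(x',z')$ are at $L^2(\nu)$ distance at most

$$4\eta\big(|x-x'|_4+|z-z'|_4\big).$$

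These terms form a set that contains $0$ and is covered by $N(u)^2$ sets of diameter at most $16\eta u$. By (G2) and Eq. (3), its width is at most $C\eta r^4=C/r$. Projection does not increase the width.

Apply Lemma 2 to $\nu$ to obtain $U_0$. For each $l$ with $\|\xi_l\|>0$, apply it to the probability measure $\xi_l^2\nu/\|\xi_l\|^2$ to obtain $U_l$. Put $V=U_0+\sum_l\xi_lU_l$. Then

$$\mathrm{dist}(e_z,V)\le3r^{-10},\qquad \mathrm{dist}(\mathrm i\xi_le_z,V)\le3r^{-10}\|\xi_l\|.$$

By Cauchy–Schwarz, $\sum_l\|\xi_l\|\le(\sum_l\|\xi_l\|^2/p_l)^{1/2}\le r^2$. Now use $|x_l-z_l|\le1$ and apply (G2) to each of the finite families indexed by $\mathcal Z$. After projection, the first two terms of Eq. (4) contribute width at most $Cr^7\cdot r^{-10}(1+r^2)\le C/r$. ∎

The next lemma is the main step, and stationarity enters through it. Its first step uses the contraction principle familiar from random Fourier series [Marcus and Pisier, 1981]. Its third step is in the spirit of bounds relating the maximum of a low-degree Boolean function to its influences [Barak *et al.*, 2015].

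**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. If $k$ is stationary, then for every integer $r\ge2$ some subspace $V\subset L^2(\rho)$ satisfies*

$$w(\Pi_V^\perp\mathcal F)\le\frac{C_0LD}{r},\qquad \dim V\le M_r:=\min\Big\{D^3r^{C_0r},\ 2\binom{D+4r}{D}\Big\}.$$

Proof. Represent $f(x)=W(e_x)$ on $L^2(\rho)$. The difference quotients of $f$ are Gaussian and converge almost surely, so they converge in mean square. Therefore $\partial_jf(x)=W(\mathrm i\omega_je_x)$. Multiplication by $\mathrm i$ is an isometry, so Assumption 1 gives

$$w(\omega_j\mathcal F)\le L,\qquad \sqrt{2/\pi}\,\|\omega_j\|\le L. \tag{5}$$

*Step 1: high frequencies.* We have

$$\mathbf 1\{\|\omega\|_1>r\}\,e_x=\sum_jm_j\omega_je_x,\qquad m_j=\frac{\mathrm{sign}(\omega_j)}{\|\omega\|_1}\mathbf 1\{\|\omega\|_1>r\}.$$

Since $|m_j|\le1/r$, (G1) and Eq. (5) show that this part of $\mathcal F$ has width at most $LD/r$. From now on we restrict $\rho$ to $\{\|\omega\|_1\le r\}$. Restriction is a contraction, so Eq. (5) remains true.

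*Step 2: the binomial bound.* Take for $V$ the complex polynomials in $\omega$ of degree at most $4r$. Its real dimension is at most $2\binom{D+4r}{D}$. We have $|\omega\cdot x|\le r/2$. On $[-r/2,r/2]$, the remainder of the Taylor polynomial of $e^{\mathrm is}$ of degree $4r$ has Lipschitz constant at most $(r/2)^{4r}/(4r)!\le1/r$. By Eqs. (2) and (5), the remainders have width at most $LD/r$.

It remains to obtain the dimension $D^3r^{C_0r}$. Assume first that $\log D\le r^2$.

*Step 3: second derivatives.* Let $H_j=\sum_l\|\omega_j\omega_l\|$. For $x,x'\in\mathcal X/r$ we have $|\omega\cdot(x-x')|\le1$, and hence $|e_x-e_{x'}|\ge0.95\,|\omega\cdot(x-x')|$. By (G1) and Eq. (5),

$$L\ge0.95\,\mathbb E\sup_{x\in\mathcal X/r}\sum_lx_lW(\omega_j\omega_l)=\frac{0.95}{2r}\sqrt{2/\pi}\,H_j.$$

Thus $H_j\le3rL$.

*Step 4: splitting each frequency.* If $H_j=0$, then $\omega_j=0$ almost everywhere, and we set $g_j=b_j=0$. Otherwise define a probability vector $p^j$ by $p_l^j=\|\omega_j\omega_l\|/H_j$, and set

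$$g_j=\omega_j\mathbf 1\{\omega\in\Xi(p^j)\},\qquad b_j=\omega_j-g_j.$$

If $p^j_l=0$, then $\omega_l=0$ almost everywhere for the measure $\omega_j^2\rho$. Moreover,

$$\int\omega_j^2\sum_l\frac{\omega_l^2}{p_l^j}\,d\rho=H_j^2.$$

Markov's inequality therefore gives $\|b_j\|\le H_j/r^2\le3L/r$. With $g=(g_j)$ and $b=(b_j)$,

$$e^{\mathrm i\omega\cdot x}=1+\big(e^{\mathrm ib\cdot x}-1\big)+\sum_jx_j\,\mathrm ig_j\int_0^1e^{\mathrm i(b+sg)\cdot x}\,ds. \tag{6}$$

By Eq. (2), the middle term has width at most $3LD/r$.

For each $j$ with $\|g_j\|>0$, let $\nu_j$ be the law of $b(\omega)+sg(\omega)$, where $\omega\sim g_j^2\rho/\|g_j\|^2$ and $s$ is independent and uniform on $[0,1]$. Each coordinate of $b+sg$ is at most the corresponding coordinate of $\omega$ in absolute value. So $\nu_j$ is supported on $\Xi(p^j)$, and Lemma 3 supplies a subspace $V_j\subset L^2(\nu_j)$. Define $\Phi_j:L^2(\nu_j)\to L^2(\rho)$ by

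$$\Phi_j\phi=\mathrm ig_j\int_0^1\phi(b+sg)\,ds.$$

By Jensen's inequality and Eq. (5), $\|\Phi_j\|\le\|g_j\|\le2L$.

Put $V=\mathrm{span}(1)+\sum_j\Phi_jV_j$, which has dimension at most $D^2r^{Cr}$. The $j$th summand of Eq. (6) is $x_j\Phi_je_x$, and

$$\Pi_V^\perp\Phi_je_x=\Pi_V^\perp\Phi_j\Pi_{V_j}^\perp e_x.$$

After projection, this summand has width at most $CL/r$, by (G1) and Lemma 3. Adding all contributions gives $CLD/r$.

Finally, if $r^2<\log D$, run the whole construction with $r'=\lceil\sqrt{\log D}\rceil\ge r$ in place of $r$. The error bound only decreases, and the dimension is at most $D^2(r')^{Cr'}=O(D^3)$. Choosing $C_0$ large enough covers all cases. ∎

We now pass to noisy point evaluations. For stationary $k$, define

$$\Delta_n=\min_{r\ge2}\left\{\frac{C_0LD}{r}+M_r\,\bar\sigma\sqrt{\frac{2(\ell_n+\log(5/\delta))}{n}}\right\}, \tag{7}$$

where $r$ ranges over the integers. For other kernels set $\Delta_n=\infty$.

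The next proof follows the information-theoretic method of Russo and Van Roy [2016]. As in Dong and Van Roy [2018], it counts information only about a compressed version of the objective. Neither algorithm needs to know $r$ or $V$.

**Lemma 5.** *Let $k$ be stationary.*

*(a) For $t\le n$ in Algorithm 1, let $\mathcal E_t=\mathbb E[\|f-\mu_t\|_\infty\mid x_1,\dots,x_t]$. Then $\mathcal E_n\le\Delta_n$ with probability at least $1-\delta/5$.*

*(b) Thompson sampling satisfies $\mathbb ER_T\le T\Delta_T$ for every $T$.*

Proof. Take $r$ attaining the minimum in Eq. (7), at $n$ for (a) and at $T$ for (b). Take $V$ from Lemma 4, and let $m=\dim V$ and $\epsilon=C_0LD/r$. Let $\theta\in\mathbb R^m$ list the values of $W$ on an orthonormal basis of $V$. Then $\mathbb E\|f-\mathbb E[f\mid\theta]\|_\infty\le\epsilon$.

Fix a sequence of query points, and write $f-\mu_t=A_t+B_t$ with

$$A_t=\mathbb E[f\mid\theta,y_{1:t}]-\mu_t,\qquad B_t=f-\mathbb E[f\mid\theta,y_{1:t}].$$

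The process $f-\mathbb E[f\mid\theta]$ equals $B_t$ plus an independent centered process. Jensen's inequality gives $\mathbb E\|B_t\|_\infty\le\epsilon$. The same argument shows that $\mathcal E_t$ is nonincreasing.

Let $s_t^2(x)=\mathrm{Var}\,A_t(x)$. The process $A_t$ is linear in $\theta-\mathbb E[\theta\mid y_{1:t}]$. Hence $|A_t(x)|\le s_t(x)\|\zeta\|_2$ for all $x$, where $\zeta$ is a standard Gaussian vector of dimension at most $m$. For any random point $X$, even one that depends on $f$,

$$\mathbb E|f(X)-\mu_t(X)|\le\epsilon+\sqrt{m\,\mathbb Es_t^2(X)}. \tag{8}$$

The information about $\theta$ in the next observation is

$$I(\theta;y_{t+1}\mid y_{1:t})=-\frac12\log\left(1-\frac{s_t^2(x_{t+1})}{\sigma^2+\sigma_t^2(x_{t+1})}\right)\ge\frac{s_t^2(x_{t+1})}{2\bar\sigma^2}.$$

The vector $y_{1:n}$ is the image of $\theta$ under a matrix of norm at most $v\sqrt n$, plus independent Gaussian noise with covariance at least $\sigma^2\mathrm{Id}$. So $I(\theta;y_{1:n})\le m\ell_n/2$. By the chain rule, every sequence of points satisfies

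$$\sum_{t=0}^{n-1}s_t^2(x_{t+1})\le m\bar\sigma^2\ell_n. \tag{9}$$

(a) Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_t$. Given these points, $x_{t+1}$ has the law of the maximizer of $|f-\mu_t|$. By Eq. (8),

$$\mathcal E_n\le\mathcal E_t\le\epsilon+\sqrt{m\,\mathbb E_ts_t^2(x_{t+1})}\qquad(t<n).$$

Put $Y_t=s_t^2(x_{t+1})/\bar\sigma^2\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Thus $\exp\big(\sum_{t<n}(\frac12\mathbb E_tY_t-Y_t)\big)$ has mean at most one. By Markov's inequality and Eq. (9), with probability at least $1-\delta/5$,

$$\sum_{t<n}\mathbb E_tY_t\le2m\ell_n+2\log(5/\delta).$$

Choosing the $t$ with the smallest summand proves (a).

(b) Given the history, $(A_t,B_t)$ has the same law as for the corresponding fixed query points. So Eq. (8) holds conditionally. The point $x_{t+1}$ has the conditional law of $x^*$ and is conditionally independent of $f$. Its conditional expected regret is therefore the conditional mean of $f(x^*)-\mu_t(x^*)$. Apply Eq. (8) with $X=x^*$, sum over $t$, and use Cauchy–Schwarz and Eq. (9) with $n=T$. This gives

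$$\mathbb ER_T\le T\epsilon+m\bar\sigma\sqrt{T\ell_T}\le T\Delta_T.\qquad∎$$

**Theorem 6.** *Let $C_1=8v^2/\log(1+v^2/\sigma^2)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge n$,*

$$R_T\le\sqrt{C_1\beta_T^d\gamma_TT}+\lambda T\min\{L(D-d),\,2\Delta_n\}+\lambda LD(n+1). \tag{10}$$

Proof. Let $S_t\subset S$ be the centers of a regular grid with $dt^2$ cells per active dimension. Consider the following events. The third and fourth are used only for stationary $k$.

1. $\sum_{j\in I}\|\partial_jf\|_\infty\le\lambda Ld$.
2. $\sum_{j\notin I}\|\partial_jf\|_\infty\le\lambda L(D-d)$.
3. $\mathcal E_n\le\Delta_n$.
4. $\|f-\mu_n\|_\infty\le\lambda\mathcal E_n$.
5. $|f-\mu_{t-1}|\le\sqrt{\beta_t^d}\,\sigma_{t-1}$ on $S_t\cup\{x_t\}$ for all $t>n$.

Each fails with probability at most $\delta/5$. For events 1, 2 and 4, condition on $I$ and the initial design, which are independent of $f$ and the noise. The left sides are then suprema of absolute values of centered Gaussian variables, so (G4) applies. Event 3 is Lemma 5(a). For event 5, conditioning on the history at each iteration bounds the failure probability by

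$$\sum_t2(dt^2)^de^{-\beta_t^d/2}=\sum_t\frac{\delta}{10t^2}\le\frac\delta5.$$

Assume that these events hold. The first $n$ queries cost at most $\lambda LDn$.

For $t>n$ we use the argument of Srinivas *et al.* [2010] on $S$. By event 1, some point of $S_t$ has value within $\lambda L/(2t^2)$ of $\max_Sf$. Event 5 and the choice of $x_t$ give

$$\max_Sf-f(x_t)\le2\sqrt{\beta_t^d}\,\sigma_{t-1}(x_t)+\frac{\lambda L}{2t^2}.$$

Ignoring the first $n$ observations can only increase posterior variances. Hence $\frac12\sum_{n<t\le T}\log(1+\sigma_{t-1}^2(x_t)/\sigma^2)\le\gamma_T$. By concavity of the logarithm, $4\sum_{n<t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T$. Cauchy–Schwarz now gives

$$\sum_{n<t\le T}\big(\max_Sf-f(x_t)\big)\le\sqrt{C_1\beta_T^d\gamma_TT}+\lambda L.$$

It remains to bound $f(x^*)-\max_Sf$. By event 2 it is at most $\lambda L(D-d)$. Since $\hat x\in S$ maximizes $\mu_n$, it is also at most $2\|f-\mu_n\|_\infty\le2\lambda\Delta_n$. ∎

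**Corollary 7.** *Let $k$ be stationary, and let $\kappa=2+D+\bar\sigma/L+v/\sigma+\log(1/\delta)$. Suppose that $T\ge\kappa^{C_d}$, where $C_d$ is a sufficiently large constant depending only on $d$. With probability at least $1-\delta$, Algorithm 1 with $n=\lceil\sqrt T\rceil$ satisfies*

$$\frac{R_T}{T}\le C\lambda\,LD\,\frac{\log\log T}{\log T},\qquad\text{and}\qquad \frac{R_T}{T}\le C\lambda\,L\,T^{-1/(12D)}\ \text{ if }T\ge e^{48D}. \tag{11}$$

*Thompson sampling satisfies both bounds in expectation, without the factor $\lambda$, whenever $T\ge\kappa^C$.*

Proof. For $n\ge\kappa^C$, the coefficient of $M_r$ in Eq. (7) is at most $Ln^{-1/3}$. Since $M_r\ge r$,

$$\Delta_n\le(C_0+1)LD/r\qquad\text{whenever }M_r\le n^{1/6}. \tag{12}$$

Take $r=\lfloor c\log n/\log\log n\rfloor$. For small $c$ and $n\ge\kappa^C$ with $C$ large, we have $r\ge2$, and both $D^3$ and $r^{C_0r}$ are at most $n^{1/12}$. Hence

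$$\Delta_n\le CLD\,\frac{\log\log n}{\log n}.$$

If also $n\ge e^{24D}$, take $r=\lfloor Dn^{1/(6D)}/(10e)\rfloor\ge2D$. Then $M_r\le(10er/D)^D\le n^{1/6}$, so $\Delta_n\le CLn^{-1/(6D)}$. These estimates bound the middle term of Eq. (10). With Lemma 5(b), they also prove the claim for Thompson sampling.

The last term of Eq. (10) is at most $\lambda LT^{3/4}$. For the first term, divide a slice into $N^d$ equal cells, where $N=\lceil T^{1/(d+2)}\rceil$. Given the values of $f$ at the cell centers, the variance on the slice is at most $(Ld/N)^2$, by Eq. (5). As in the proof of Eq. (9), $T$ observations carry information at most $N^d\ell_T/2$ about those values. The chain rule gives

$$2\gamma_T\le N^d\ell_T+\frac{TL^2d^2}{N^2\sigma^2}.$$

We have $C_1\le8\bar\sigma^2$, and both $\bar\sigma/L$ and $\bar\sigma/\sigma$ are at most $\kappa$. The first term is therefore at most

$$2L\kappa\sqrt{\beta_T^d(2^d\ell_T+d^2)}\;T^{1-1/(d+2)}\le LT^{1-1/(2d+4)}$$

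for $T\ge\kappa^{C_d}$. For $C_d$ large enough, both terms are absorbed in Eq. (11). ∎

### Discussion

Apart from the cost of initialization, Eq. (10) recovers the form of Eq. (1) for every kernel. For stationary kernels, Eq. (12) shows that $\Delta_n\le\epsilon LD$ after

$$n=\kappa^C(1/\epsilon)^{C/\epsilon}$$

initial evaluations, for any $\epsilon\le1/2$. The power of $D$ here does not depend on $\epsilon$. If the derivatives have separate bounds $L_j$, as in Song *et al.* [2022], the proof of Lemma 4 gives $\sum_jL_j$ in place of $LD$ in Eq. (7).

The result has three limitations. First, the initialization needs $D$-dimensional maximizations, which Li *et al.* [2017] avoid. Second, the absolute constants are large. Third, the bound is a worst-case statement about the whole stationary class. Individual kernels can be much easier, and for a fixed SE kernel as $T\to\infty$, the bound of Zheng [2026] is smaller.

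## 4 Lower Bounds

The bounds of this section hold for every algorithm, with unlimited computation and any noise level $\sigma\ge0$. In particular, they hold for every fill-in strategy.

### 4.1 Stationary Kernels

**Theorem 8.** *Let $D\ge1$, $T\ge3$ and $L>0$. Set $B=\min\{D,\lceil\log T\rceil\}$ and $N=2\lceil108\,T^{1/B}\rceil$. There is a stationary kernel satisfying Assumption 1, with $v\le L\sqrt D$, for which every algorithm has*

$$\frac{\mathbb ER_T}{T}\ge\frac{cLD}{NB\log(NB)}.$$

*In particular, $\mathbb ER_T/T\ge cLD/(\log T\log\log T)$ if $T\le e^{48D}$, and $\mathbb ER_T/T\ge cLT^{-1/D}/\log T$ otherwise.*

Proof. Fix a smooth real function $\varphi$ supported in $[-\frac12,\frac12]$ with $\int\varphi^2=1$, and let $\chi(s)=\int\varphi(u)\varphi(u+s)\,du$. Let $G$ be the centered GP on $[0,N]^B$ with kernel $\prod_j\chi(u_j-u'_j)$. It is smooth and stationary, with unit variance. Its restrictions to sets at $\ell_\infty$ distance at least one are independent.

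The first and second partial derivatives of $G$ have variances bounded by an absolute constant. So the mean-square distances of $G$ and of each $\partial_jG$ are at most $C\min\{1,\|u-u'\|_1\}$. By (G2),

$$\mathbb E\|G\|_\infty,\ \mathbb E\|\partial_jG\|_\infty\le\Gamma:=C\sqrt{B\log(NB)},$$

where we take $C\ge2$.

Choose $\lfloor D/B\rfloor$ disjoint blocks $x^{(l)}$ of $B$ coordinates and independent copies $G_l$ of $G$. Define

$$f(x)=\frac{L}{N\Gamma}\sum_lG_l\big(N(x^{(l)}+\tfrac12\mathbf 1)\big).$$

This process has the required properties. The regret is a sum of nonnegative contributions from the blocks. Fix one block, and treat the other blocks and the noise as internal randomness of the algorithm.

Divide $[0,N]^B$ into closed unit cells, and let $Y$ be the maximum of $G$ on one cell. Put $\alpha=1/(4\cdot3^BT)$, and choose $z$ with $\mathbb P(Y>z)\le\alpha\le\mathbb P(Y\ge z)$.

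*The algorithm rarely exceeds $z$.* Say that a query touches a cell if their $\ell_\infty$ distance is less than one. Each query touches at most $3^B$ cells. Until the algorithm first proposes a point touching a given cell, it has seen only values at distance at least one from that cell. The event that the cell is touched by time $T$ is therefore independent of the maximum on the cell. Summing over cells, the probability that some queried value of $G$ exceeds $z$ is at most $3^BT\alpha=1/4$.

*The maximum often exceeds $z$ by a margin.* We use a known monotonicity property of Gaussian maxima [Chernozhukov *et al.*, 2015]. Take distinct points $u_i$ in the cell, finitely many, with correlations $\varrho_{ij}$. The maximum of the $G(u_i)$ has density

$$h(a)=\frac{e^{-a^2/2}}{\sqrt{2\pi}}\sum_i\mathbb P\Big(G(u_j)-\varrho_{ij}G(u_i)\le(1-\varrho_{ij})a\ \text{ for all }j\ne i\Big).$$

The sum is nondecreasing in $a$, so $h(a+s)\ge e^{-sa-s^2/2}h(a)$ for $s>0$. Integrate over $a>z'$, let the finite sets increase to a dense subset of the cell using Fatou's lemma, and then let $z'\uparrow z$. This gives

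$$\mathbb P(Y\ge z+s)\ge\mathbb E\big[e^{-sY-s^2/2}\,\mathbf 1\{Y\ge z\}\big].$$

By (G4), $\mathbb P(Y>2\Gamma)\le e^{-\Gamma^2/2}\le N^{-B}\le\alpha/2$. With $s=B/(2\Gamma)$ we obtain

$$\mathbb P(Y\ge z+s)\ge\frac\alpha2e^{-3B/2}\ge\frac1{108^BT}\ge\Big(\frac2N\Big)^B.$$

There are $(N/2)^B$ cells at mutual distance at least one, and their maxima are independent. So $\max G\ge z+s$ with probability at least $1-1/e$.

With probability at least $1-1/e-1/4>1/3$, every queried value of $G$ is thus at least $s$ below $\max G$. Adding over the blocks,

$$\frac{\mathbb ER_T}{T}\ge\frac{D}{2B}\cdot\frac{L}{N\Gamma}\cdot\frac s3=\frac{LD}{12N\Gamma^2}.$$

If $T\le e^{48D}$, then $N\le C$ and $B\le\lceil\log T\rceil$. Otherwise $B=D$ and $\log(NB)\le C\log T$. These give the two special cases. ∎

For fixed $L$, $\sigma$ and $\delta$, these priors have $\kappa=O(D)$. Corollary 7 and Theorem 8 therefore match up to a factor $O((\log\log T)^2)$ throughout the range $\mathrm{poly}(D)\le T\le e^{48D}$.

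### 4.2 Nonstationary Kernels

**Theorem 9.** *For every sufficiently large $D$ and every $L>0$, there is a kernel satisfying Assumption 1, with $v\le LD$, for which every algorithm has $\mathbb ER_T\ge cLDT$ for all $T\le e^{cD}$.*

Proof. By the Gilbert–Varshamov bound, $\mathcal X$ has $K=\lceil e^{D/8}\rceil$ vertices at mutual $\ell_1$ distance at least $D/4$. For each such vertex $z$, let

$$\phi_z(x)=\big(1-8\|x-z\|_1/D\big)_+^2.$$

The function $\|x-z\|_1$ is affine on $\mathcal X$. So $\phi_z$ is continuously differentiable, with $|\partial_j\phi_z|\le16/D$. The sets $\{\phi_z>0\}$ are disjoint.

Take independent standard Gaussian variables $g_z$, and set

$$f=h\sum_zg_z\phi_z,\qquad h=\frac{LD}{16\sqrt{2\log(2K)}}.$$

Assumption 1 follows from (G2). Also $\mathbb E\max f\ge h\,\mathbb E\max_zg_z\ge c'LD$ for an absolute constant $c'>0$.

Each query involves at most one coefficient $g_z$. The distinct coefficients encountered, listed in order and padded with fresh variables to length $T$, are independent standard Gaussians. Hence

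$$\mathbb E\max_{t\le T}f(x_t)\le h\sqrt{2\log(2T)}.$$

This is at most $c'LD/2$ when $D$ is large and $T\le e^{cD}$ with $c$ small. ∎

## 5 Conclusion and Future Work

Under the derivative assumption alone, a regret gap of order $LD$ can persist for exponentially many iterations. Under stationarity, the best achievable gap is $LD/\log T$ up to factors of $\log\log T$, from polynomial to exponential horizons, and a dropout algorithm attains it. Two questions remain open. One is the exact power of $\log\log T$. The other is how small the gap can be made when the fill-in must be computed in time polynomial in $D$.
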